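# A Short Proof of the Structure Theorem for Minisum Location under the *A*-Distance

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the location of one facility on a plane, with positive weights, under the $A$-distance determined by $m\ge 2$ orientations. Kon and Kushimoto showed that the set of optimal solutions is a vertex, an edge or a region of the grid of $A$-oriented lines through the demand points, and that it lies in the smallest convex polygon with $A$-oriented sides containing these points. We give a short, self-contained proof which uses neither gradients nor subgradients. We also deduce that their Edge Tracing Algorithm finds all optimal solutions, in $O(n^3)$ operations for $n$ demand points and fixed $m$.

## 1. Introduction

A facility is to serve finitely many demand points on a plane. The minisum problem asks for the locations at which the weighted sum of the distances to these points is least. The shape of the solution set depends on the distance.

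Many distances have been studied. Wendell and Hurter [8] showed that, for the rectilinear distance, it is enough to examine finitely many intersection points. Block norms, whose unit balls are polygons, are treated in [6,7]. The $A$-distance of Widmayer, Wu and Wong [9] arises when travel is allowed only in prescribed orientations.

For the $A$-distance, Kon and Kushimoto [4] draw the lines with these orientations through every demand point. They prove that some intersection point is optimal, that two adjacent bounded regions cannot both contain optimal solutions in their interiors, and that all optimal solutions lie in a certain polygon $P$ [4, Theorems 2–4]. From these results they obtain the structure of the solution set and an algorithm to find it. Their proofs compare gradients on the two sides of a line, and examine descent directions cone by cone.

The closest general result is due to Durier and Michelot [1], who represent the solution set for any norm as an intersection of cones. Short proofs are given in [5, Theorems 3.6 and 3.9 of the arXiv version] and [3, Section 3.1]. They use the sum rule for subdifferentials to obtain norming functionals with sum zero. To reach the theorem of [4] by that route, one must still identify the cones for the $A$-distance, pass from the cones to the grid, and prove the inclusion in $P$.

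In this article, we replace these steps by three elementary observations. The objective function is a positive combination of Euclidean distances to the grid lines. Hence two optimal solutions cannot lie strictly on opposite sides of a grid line, for their midpoint would be better. Finally, a point outside $P$ is improved by dropping a perpendicular.

The ingredients are classical. That a planar block norm is a sum of absolute values of linear functions is in Ward and Wendell [7]; we derive the case we need by Cauchy's projection argument. The midpoint argument is familiar from $\ell_1$ approximation. Moving a point toward a convex set to shorten its Euclidean distances to all points of the set goes back to Fejér [2]. Our contribution is the short proof obtained by combining them. The theorems and the algorithm are those of [4], and we use no result of the cited papers.

In section 2, we prove a formula for the $A$-distance. In section 3, we determine the structure of the solution set and justify the algorithm. Section 4 contains numerical examples, and section 5 some conclusions.

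## 2. The A-Metric

Let $A=\{\alpha_1,\dots,\alpha_m\}$, where $m\ge2$ and $0\le\alpha_1<\dots<\alpha_m<\pi$. We set $\boldsymbol a_j=(\cos\alpha_j,\sin\alpha_j)$, $\boldsymbol a_{m+j}=-\boldsymbol a_j$ for $1\le j\le m$, and $\boldsymbol a_{2m+1}=\boldsymbol a_1$. A line or a segment is *$A$-oriented* if it is parallel to some $\boldsymbol a_j$. A single point counts as an $A$-oriented segment. We write $d_2$ for the Euclidean metric.

**Definition 1 (The A-Distance [9])** *If $[\boldsymbol x,\boldsymbol y]$ is $A$-oriented, then $d_A(\boldsymbol x,\boldsymbol y)=d_2(\boldsymbol x,\boldsymbol y)$. Otherwise $d_A(\boldsymbol x,\boldsymbol y)$ is the least Euclidean length of a path from $\boldsymbol y$ to $\boldsymbol x$ made of two $A$-oriented segments.*

In particular, $d_A\ge d_2$.

**Lemma 1** *There are constants $c_1,\dots,c_m>0$ such that*

$$d_A(\boldsymbol x,\boldsymbol y)=N(\boldsymbol x-\boldsymbol y),\qquad N(\boldsymbol v)=\sum_{j=1}^m c_j\,|\det(\boldsymbol a_j,\boldsymbol v)|. \tag{2.1}$$

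*Thus $d_A$ is induced by a norm.*

**Proof** The tangents to the unit circle at $\boldsymbol a_1,\dots,\boldsymbol a_{2m}$ bound a centrally symmetric $2m$-gon. Let $2c_j$ be the length of its side through $\boldsymbol a_j$. Project the polygon orthogonally on the line $\boldsymbol R\boldsymbol a_k$. The image is $[-\boldsymbol a_k,\boldsymbol a_k]$, and the boundary covers it twice. Each of the two sides perpendicular to $\boldsymbol a_j$ contributes the length $2c_j|\det(\boldsymbol a_j,\boldsymbol a_k)|$. Hence $4N(\boldsymbol a_k)=4$.

So $N$ is a norm which agrees with Euclidean length on $A$-oriented segments. By the triangle inequality, every path in Definition 1 has length at least $N(\boldsymbol x-\boldsymbol y)$. Conversely, write $\boldsymbol x-\boldsymbol y=\lambda\boldsymbol a_k+\mu\boldsymbol a_{k+1}$ with $\lambda,\mu\ge0$. No $\det(\boldsymbol a_j,\cdot)$ changes sign between the consecutive directions $\boldsymbol a_k$ and $\boldsymbol a_{k+1}$. Therefore $N(\boldsymbol x-\boldsymbol y)=\lambda+\mu$, which is the length of the path through $\boldsymbol y+\lambda\boldsymbol a_k$. □

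## 3. The Minisum Location Problem

Let $\boldsymbol y_1,\dots,\boldsymbol y_n\in\boldsymbol R^2$ be demand points with weights $w_1,\dots,w_n>0$. We denote by $S^*$ the set of optimal solutions of

$$\min_{\boldsymbol x\in\boldsymbol R^2}F(\boldsymbol x),\qquad F(\boldsymbol x)=\sum_{i=1}^n w_i\,d_A(\boldsymbol x,\boldsymbol y_i). \tag{3.1}$$

The lines $L_{ij}=\boldsymbol y_i+\boldsymbol R\boldsymbol a_j$ are the *grid lines*; some of them may coincide. The affine function $h_{ij}(\boldsymbol x)=\det(\boldsymbol a_j,\boldsymbol x-\boldsymbol y_i)$ is the signed Euclidean distance to $L_{ij}$. By Lemma 1,

$$F=\sum_{i=1}^n\sum_{j=1}^m w_ic_j\,|h_{ij}|. \tag{3.2}$$

Let $I$ be the set of *intersection points*, where two nonparallel grid lines meet. These points divide the grid lines into closed segments and half lines, called *edges*. The grid lines divide the plane into closed convex polygons, bounded or not, called *regions*.

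A line *cuts* a set if the set has points strictly on both sides of it. A *grid half-plane* is a closed half-plane bounded by a grid line. A *cell* is a nonempty intersection of grid half-planes which no grid line cuts.

The cells are just the intersection points, the edges and the regions. Indeed, a cell is a convex polygon, possibly unbounded or degenerate, whose sides lie on grid lines and whose vertices belong to $I$. As no grid line cuts it, it is an intersection point, an edge or a region according as its dimension is 0, 1 or 2. The converse is clear. We regard an edge as its own side. A side or a vertex of a cell is the intersection of the cell with one or two grid lines, so it is again a cell.

For a nonempty set $X$, let $C(X)$ be the intersection of all grid half-planes containing $X$.

**Lemma 2** *If no grid line cuts $X$, then $C(X)$ is a cell. The function $F$ is affine on every cell.*

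**Proof** Each grid line bounds a half-plane containing $X$, and hence containing $C(X)$. On a cell no $h_{ij}$ changes sign, so every term of (3.2) is affine. □

**Theorem 1** *$S^*$ is a bounded cell. That is, it is an intersection point, an $A$-oriented segment joining two adjacent intersection points, or a bounded region.*

**Proof** Since $F$ is continuous and $F(\boldsymbol x)\ge w_1d_2(\boldsymbol x,\boldsymbol y_1)$, the set $S^*$ is nonempty and bounded. For $\boldsymbol x,\boldsymbol x'\in S^*$ and all $i,j$, we have

$$\Bigl|h_{ij}\Bigl(\frac{\boldsymbol x+\boldsymbol x'}2\Bigr)\Bigr|\le\frac{|h_{ij}(\boldsymbol x)|+|h_{ij}(\boldsymbol x')|}2 .$$

If some $L_{ij}$ strictly separated $\boldsymbol x$ from $\boldsymbol x'$, its inequality would be strict, and by (3.2) the midpoint would have a value below the minimum. Thus no grid line cuts $S^*$.

By Lemma 2, $S^*$ is the set on which an affine function is least over the cell $C(S^*)$. It is therefore the whole cell, a side of it, or a vertex of it. □

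**Corollary 1** *$S^*\cap I\ne\emptyset$. If $S_1,S_2$ are distinct regions and $S_1\subset S^*$, then $S^*\cap\operatorname{int}S_2=\emptyset$.*

**Proof** The vertices of $S^*$ belong to $I$. The only cell containing $S_1$ is $S_1$ itself. □

Next we set $P=C(\{\boldsymbol y_1,\dots,\boldsymbol y_n\})$. This is the bounded set defined by

$$\min_i\det(\boldsymbol a_j,\boldsymbol y_i)\le\det(\boldsymbol a_j,\boldsymbol x)\le\max_i\det(\boldsymbol a_j,\boldsymbol y_i),\qquad j=1,\dots,m. \tag{3.3}$$

So $P$ is the polygon of [4]: the smallest convex polygon, possibly degenerate, which has $A$-oriented sides and contains the demand points.

**Theorem 2** *$S^*\subset P$.*

**Proof** Let $\boldsymbol x\notin P$. Some grid half-plane contains all demand points but not $\boldsymbol x$. Let $L$ be its boundary, and $\boldsymbol x'$ the foot of the perpendicular from $\boldsymbol x$ to $L$. For each $i$, the segment $[\boldsymbol y_i,\boldsymbol x]$ meets $L$ at a point $\boldsymbol z_i$. Since $L$ is $A$-oriented, Pythagoras' theorem gives

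$$d_A(\boldsymbol z_i,\boldsymbol x')=d_2(\boldsymbol z_i,\boldsymbol x')<d_2(\boldsymbol z_i,\boldsymbol x)\le d_A(\boldsymbol z_i,\boldsymbol x).$$

Since $d_A$ is induced by a norm and $\boldsymbol z_i\in[\boldsymbol y_i,\boldsymbol x]$,

$$d_A(\boldsymbol y_i,\boldsymbol x')\le d_A(\boldsymbol y_i,\boldsymbol z_i)+d_A(\boldsymbol z_i,\boldsymbol x')<d_A(\boldsymbol y_i,\boldsymbol z_i)+d_A(\boldsymbol z_i,\boldsymbol x)=d_A(\boldsymbol y_i,\boldsymbol x).$$

Hence $F(\boldsymbol x')<F(\boldsymbol x)$. □

This completes the proof of the structure theorem. Corollary 1 and Theorem 2 contain Theorems 2, 3 and 4 of [4].

We turn to the algorithm. For $\boldsymbol x\in I\cap P$, a *neighbor* of $\boldsymbol x$ is the other end $\boldsymbol x'$ of an edge which starts at $\boldsymbol x$ and lies in $P$. Its *slope* is

$$\frac{F(\boldsymbol x')-F(\boldsymbol x)}{d_2(\boldsymbol x,\boldsymbol x')}.$$

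As $F$ is affine on the edge, this is the right derivative used in [4]. Let $u(\boldsymbol x)$ be the least slope, with $u(\boldsymbol x)=+\infty$ if there is no neighbor.

**Theorem 3** *Let $\boldsymbol x\in I\cap P$.*

1. *$\boldsymbol x$ is optimal if and only if $u(\boldsymbol x)\ge0$.*
2. *If $\boldsymbol x$ is optimal, it has zero, one or two neighbors of slope $0$. Accordingly, $S^*$ is $\{\boldsymbol x\}$, the edge to that neighbor, or the region having the edges to both neighbors as sides.*

**Proof** Let $C$ be any cell containing $\boldsymbol x$. The grid lines through $\boldsymbol x$ do not cut $C$, and two of them are nonparallel. Hence $\boldsymbol x$ is a vertex of $C$, and the edges from $\boldsymbol x$ which lie in $C$ are exactly the sides of $C$ at $\boldsymbol x$.

(1) Necessity is clear. Suppose that $\boldsymbol x$ is not optimal, and take $\boldsymbol x^*\in S^*\subset P$. Choose $\boldsymbol z\ne\boldsymbol x$ on $[\boldsymbol x,\boldsymbol x^*]$ so near to $\boldsymbol x$ that no grid line cuts $[\boldsymbol x,\boldsymbol z]$. By (3.2), $F$ is convex, so $F(\boldsymbol z)<F(\boldsymbol x)$. The cell $C=C([\boldsymbol x,\boldsymbol z])$ lies in $P$, because $P$ is an intersection of grid half-planes containing $[\boldsymbol x,\boldsymbol z]$. Now $F$ is affine on $C$, and $\boldsymbol z-\boldsymbol x$ is a nonnegative combination of the directions of the sides of $C$ at $\boldsymbol x$. Thus $F$ decreases along one of these sides, and $u(\boldsymbol x)<0$.

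(2) Take $C=S^*$, which is a cell in $P$ by Theorems 1 and 2. A neighbor has slope $0$ exactly when its edge lies in $S^*$, that is, when the edge is a side of $S^*$ at $\boldsymbol x$. The number of such sides is the dimension of $S^*$. □

**The Edge Tracing Algorithm** ([4])

**Step 1.** Let $\boldsymbol x$ be any demand point.

**Step 2.** Find the neighbors of $\boldsymbol x$ and their slopes.

**Step 3.** If $u(\boldsymbol x)<0$, replace $\boldsymbol x$ by a neighbor of least slope and go to Step 2.

**Step 4.** Output the set described in Theorem 3 (2), and stop.

**Theorem 4** *The algorithm stops and outputs $S^*$. For fixed $m$, it uses $O(n^3)$ exact arithmetic operations and comparisons.*

**Proof** The point $\boldsymbol x$ stays in $I\cap P$, and $F$ decreases at every move. So Step 2 is executed at most $|I|\le\binom m2n^2$ times, and the output is $S^*$ by Theorem 3.

In Step 2 there are $2m$ directions to examine. For each of them, one scan of the $mn$ grid lines decides whether an edge leaves $\boldsymbol x$ in that direction, and finds its other end if there is one. We test this end by (3.3) and evaluate $F$ there by (3.2). Thus Step 2 costs $O(n)$.

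If $S^*$ is a region, the centroid of $\boldsymbol x$ and its two neighbors of slope $0$ is an interior point of it. The signs of the $h_{ij}$ at this point give inequalities defining $S^*$, again in $O(n)$ operations. □

## 4. Numerical Examples

Let $A=\{0,\frac\pi4,\frac\pi2,\frac{3\pi}4\}$. The polygon in Lemma 1 is a regular octagon, so every $c_j$ equals $c=\sqrt2-1$, and

$$N(p,q)=c\Bigl(|p|+|q|+\frac{|p+q|+|p-q|}{\sqrt2}\Bigr).$$

First we take the example of [4], with unit weights and demand points $(63,97)$, $(102,7)$, $(10,90)$, $(197,57)$, $(73,20)$. Only two grid lines pass through $\boldsymbol x=(73,36)$. Collecting the signs of the other terms of (3.2), we obtain, for small $p$ and $q$,

$$F(\boldsymbol x+(p,q))-F(\boldsymbol x)=c\,(|p|-cp)+\frac c{\sqrt2}\bigl(|p+q|-c(p+q)\bigr).$$

Since $0<c<1$, this is positive unless $p=q=0$. Hence $S^*=\{(73,36)\}$. The optimal value is $179+114\sqrt2\approx340.22$, in agreement with [4].

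Next we take the two demand points $(0,0)$ and $(2,1)$ with unit weights. Then $P$ is the parallelogram with vertices $(0,0)$, $(1,0)$, $(2,1)$, $(1,1)$. For each $j$, it lies between $L_{1j}$ and $L_{2j}$, so $|h_{1j}|+|h_{2j}|$ is constant on it. Thus $F$ is constant on $P$, and $S^*=P$ by Theorem 2. This shows that $P$ cannot be replaced in Theorem 2 by the convex hull of the demand points.

## 5. Conclusion

We gave an elementary proof of the results of Kon and Kushimoto on the planar minisum problem under the $A$-distance with positive weights. Once the objective function is written as a weighted sum of distances to the grid lines, a midpoint shows that the solution set is a single cell (Theorem 1), and a perpendicular shows that it lies in $P$ (Theorem 2). The stopping rule of the Edge Tracing Algorithm, and its recovery of all optimal solutions, follow from these two facts (Theorems 3 and 4). The argument relies on the planar formula (2.1), so it does not replace the theory of [1] for general norms and higher dimensions.

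## References

[1] R. Durier and C. Michelot, "Geometrical Properties of the Fermat-Weber Problem", European J. Oper. Res., Vol.20, 1985, 332-343

[2] L. Fejér, "Über die Lage der Nullstellen von Polynomen, die aus Minimumforderungen gewisser Art entspringen", Math. Ann., Vol.85, 1922, 41-48

[3] T. Jahn, Y. S. Kupitz, H. Martini and C. Richter, "Minsum Location Extended to Gauges and to Convex Sets", J. Optim. Theory Appl., Vol.166, 2015, 711-746; arXiv:1410.3690

[4] M. Kon and S. Kushimoto, "A Single Facility Minisum Location Problem under the A-Distance", J. Oper. Res. Soc. Japan, Vol.40, No.1, 1997

[5] H. Martini, K. J. Swanepoel and G. Weiss, "The Fermat-Torricelli Problem in Normed Planes and Spaces", J. Optim. Theory Appl., Vol.115, 2002, 283-314; arXiv:0707.2592

[6] J.-F. Thisse, J. E. Ward and R. E. Wendell, "Some Properties of Location Problems with Block and Round Norms", Oper. Res., Vol.32, 1984, 1309-1327

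[7] J. E. Ward and R. E. Wendell, "Using Block Norms for Location Modeling", Oper. Res., Vol.33, 1985, 1074-1090

[8] R. E. Wendell and A. P. Hurter, Jr., "Location Theory, Dominance, and Convexity", Oper. Res., Vol.21, 1973, 314-320

[9] P. Widmayer, Y. F. Wu and C. K. Wong, "On Some Distance Problems in Fixed Orientations", SIAM J. Comput., Vol.16, 1987, 728-746
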